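\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Approximate Nash Equilibria for Convex Games of Mean-Field SDEs with Bounded Volatility Controls and Common and Private Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$-player nonzero-sum games of mean-field stochastic differential equations in which every control may enter the diffusion coefficient. The dynamics are affine, the control domains are compact and convex, and each cost is convex in the state, its mean and the player's own control. Each player sees a common and a private exogenous signal, and the signals carry independent Brownian noises. First, we prove that such a game has a pure open-loop $\eps$-Nash equilibrium for every $\eps>0$. The finite horizon is arbitrary, and no monotonicity, non-degeneracy or Isaacs condition is needed. Next, for costs with Lipschitz derivatives, we obtain an exact equilibrium after an arbitrarily small linear perturbation of the costs. Finally, we construct a constrained linear quadratic game with positive control weights which has no exact open-loop equilibrium, whatever sub-filtrations its two players are given.
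\end{abstract}

\section{Introduction}

The subject of this paper is the existence of open-loop equilibria when the state follows a mean-field stochastic differential equation (SDE) and the players are partially informed. The controls may enter the diffusion coefficient, as a portfolio enters a wealth equation. Xiao and Zhang \cite{XZ} formulated these games and proved a maximum principle and, under convexity, a verification theorem. Their results turn the search for an equilibrium into a forward-backward SDE (FBSDE) with conditional expectations, but do not say whether it can be solved. They solved it in a scalar linear quadratic (LQ) case with uncontrolled diffusion, identical information and a matching condition on the control weights.

Existence has mostly been obtained from additional structure. Chang and Xiao \cite{CX} treated LQ games with asymmetric information by Riccati equations. Hamad\`ene \cite{H} and Chen, Djehiche and Hamad\`ene \cite{CDH} used monotonicity conditions under complete information. Delarue \cite{D} solved Markovian FBSDEs whose diffusion is non-degenerate and does not depend on the martingale integrand; a control in the diffusion creates exactly this dependence. With controlled diffusion, Sun and Yong \cite{SY} characterized LQ equilibria through the solvability of an FBSDE, and Tang, Li and Xiong \cite{TLX} solved constrained zero-sum LQ games. As for approximate solutions, Ma and Yong \cite{MY} studied them for certain FBSDEs. Buckdahn, Cardaliaguet and Rainer \cite{BCR} obtained approximate equilibria under an Isaacs condition, using strategies that observe and punish the opponent. Open-loop players cannot do this. The result closest in spirit to ours is due to Frei and dos Reis \cite{FR}. In a particular investment game with exponential utilities and complete information, they showed that equilibria may fail to exist while approximate ones do exist.

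We prove that the convexity used in the verification theorem of \cite{XZ} already yields $\eps$-equilibria (Theorem \ref{main}), provided that the dynamics are affine, the control domains are compact, and the information consists of common and private exogenous signals with independent noises. For two players this covers every way of distributing the coordinates of the Brownian motion between them. We also show that $\eps$ cannot be taken to be zero under any information structure (Example \ref{ex}).

Two obstacles have to be overcome. The first is a lack of compactness. A commonly observed Brownian motion violates the absolute continuity condition of Milgrom and Weber \cite{MW}, and under general information even approximate equilibria can be absent \cite{ST}. The second is that discretizing time takes real opportunities away from a player who controls volatility. Let $w^1,w^2$ be independent observed Brownian motions with increments $\Delta_jw^1,\Delta_jw^2$ on a grid of mesh $\tau$ in $[0,T]$, and put
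\[
\Xi=\tau^{-1/2}\sum_j\Delta_jw^1\Delta_jw^2 .
\]
This variable has variance $T$, and an equilibrium of the discretized game may depend on it. It is uncorrelated with $\int v\,dw^1$ for every adapted $v$ that is constant on the grid intervals. But the control $v(t)=\operatorname{sign}(w^2(t)-w^2(j\tau))$, $j\tau\le t<(j+1)\tau$, achieves covariance $\frac23\sqrt{2/\pi}\,T$, however small $\tau$ is.

We therefore rebuild the discrete equilibria. We show that their fast oscillations are described, up to a small error, by finitely many commonly observed labels. We pass to a limit in which each label has its own noise. Finally we construct a new Brownian motion in which variables such as $\Xi$ are generated during a negligible amount of time, where a bounded control cannot exploit them. Three of the tools are borrowed. Mollifying the value function of a restricted control problem is Krylov's idea \cite{K}. Attaching a noise to each label is a finite form of the martingale measures of El Karoui and M\'el\'eard \cite{EM}. Discretizing a common noise and taking a weak limit follows Carmona, Delarue and Lacker \cite{CDL}.

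Section 2 sets up the game. Section 3 proves the existence theorem and its consequence for perturbed costs. Section 4 gives the LQ example, and Section 5 summarizes the results and their limits.

\section{Formulation of Problem}

We write $|\cdot|$ for Euclidean norms, $a\cdot b$ for inner products and $^*$ for transposes. For processes, $\langle v,v'\rangle=\E\int_0^Tv\cdot v'\,dt$ and $\|v\|^2=\langle v,v\rangle$. The constant $C$ may change between occurrences. Fix $T>0$. Let $(\Omega,\mathscr F,\mathbb P)$ carry a standard $d$-dimensional Brownian motion
\[
w=(w_0,w_1,\dots,w_N,w_*)
\]
with completed natural filtration $(\mathscr F_t)$. Each block of $w$ may have any finite dimension, including zero.

Player $i$ has a nonempty compact convex control domain $U_i\subset\R^{r_i}$ and a sub-filtration $\mathscr G^i_t\subseteq\mathscr F_t$. The admissible set $\mathscr U_i$ consists of the $U_i$-valued $\mathscr G^i$-progressively measurable processes. Put $U=\prod_iU_i$ and $\mathscr U=\prod_i\mathscr U_i$. A profile $v=(v_i,v_{-i})\in\mathscr U$ determines the state in $\R^n$,
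\begin{equation}\label{state}
dx(t)=f\big(t,x(t),\E x(t),v(t)\big)dt+\sigma\big(t,x(t),\E x(t),v(t)\big)dw(t),\qquad x(0)=x_0,
\end{equation}
and the costs
\begin{equation}\label{cost}
J_i(v)=\E\Big[\int_0^Tl_i\big(t,x(t),\E x(t),v(t)\big)dt+\varphi_i\big(x(T),\E x(T)\big)\Big].
\end{equation}
We assume the following.
\begin{itemize}
\item[(A1)] $f$ and $\sigma$ are affine in $(x,\tilde x,v)$, with bounded progressively measurable coefficients.
\item[(A2)] $l_i$ is progressively measurable and $\varphi_i$ is $\mathscr F_T$-measurable. Both are continuous in $(x,\tilde x,v)$, convex in $(x,\tilde x,v_i)$, and bounded in absolute value by $C(1+|x|^2+|\tilde x|^2)$.
\item[(A3)] $\mathscr G^i$ is the completed filtration of $(y_0,y_i)$, where
\[
y_k(t)=\int_0^th_k(s)ds+w_k(t),\qquad k=0,\dots,N,
\]
and the $h_k$ are bounded and progressively measurable for the filtration of $w_*$.
\end{itemize}
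Thus $y_0$ is a common signal, $y_i$ is private, and $w_*$ is hidden. Every player may control the coefficient of every noise, seen or unseen. For $N=2$ and $h=0$, (A3) includes complete, nested, overlapping and disjoint information, as well as the information in the LQ example of \cite{XZ}.

Given $\eps\ge0$, we look for $u\in\mathscr U$ with
\begin{equation}\label{nash}
J_i(u)\le J_i(v_i,u_{-i})+\eps\qquad\text{for all }v_i\in\mathscr U_i,\quad i=1,\dots,N.
\end{equation}
Such a $u$ is an open-loop $\eps$-Nash equilibrium point, and a Nash equilibrium point if $\eps=0$. As in \cite{XZ}, the game is called Problem (MF).

\section{Approximate Nash Equilibrium Point}

\subsection{Elementary Games}

Put $y=(y_0,\dots,y_N,w_*)$ and $h=(h_0,\dots,h_N,0)$. By Girsanov's theorem, $y$ is a standard Brownian motion under an equivalent measure $\mathbb Q$, and $\Lambda=d\mathbb P/d\mathbb Q$ has moments of all orders. Since $h$ is a functional of $w_*$, the process $y$ generates $(\mathscr F_t)$. In Subsections 3.1--3.3, $\E$ refers to $\mathbb Q$ or to the auxiliary space under discussion.

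A \emph{grid} is a partition of $[0,T]$ into $2^k$ equal intervals. Given a grid $\pi$, let $\xi$ be the vector of increments of $y$ over its intervals. For an adapted process $e$, put
\[
S(e)=\Big(\int_Ie\,dt,\ \int_Ie\otimes dy\Big)_{I\in\pi},
\]
and for a profile put $S(v)=(S(v_1),\dots,S(v_N))$. An \emph{elementary game} has costs
\begin{equation}\label{elem}
\tilde J_i(v)=\E\int_0^TL_i\big(t,\xi,S(v),m(v),v(t)\big)dt,\qquad m(v)=\E\sum_{k=1}^N\Gamma_k(\xi)S(v_k).
\end{equation}
Here the matrices $\Gamma_k$ are bounded and smooth. The function $L_i(t,\xi,s,m,v)$ is constant in $t$ on the intervals of $\pi$ and smooth in the other variables. For $v\in U$ we require that $|L_i|\le C(1+|s|+|m|)$, that the gradient of $L_i$ in $(s,m,v_i)$ is bounded, and that $L_i-\kappa|v_i|^2$ is convex in $(s,m,v_i)$ for some $\kappa>0$.

\begin{lemma}\label{red}
Under (A1)--(A3), for every $\eps>0$ there is an elementary game with $|J_i-\tilde J_i|\le\eps$ on $\mathscr U$ for all $i$.
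\end{lemma}

\begin{proof}
Under $\mathbb Q$ the state solves $dx=(f-\sigma h)dt+\sigma\,dy$, with mean-field argument $\E[\Lambda x(t)]$. All its moments are bounded uniformly in $t$ and $v$. The cost integrands become $\Lambda l_i$ and $\Lambda\varphi_i$.

We first simplify the costs. The continuous functions of at most quadratic growth on $\R^{2n}\times U$ form a separable space under the norm $|g|_*=\sup|g|/(1+|x|+|\tilde x|)^3$. Let $g$ in this space be convex in $(x,\tilde x,v_i)$. Apply a partition of unity in $v_{-i}$,then inf-convolution with a large multiple of $|\cdot|$ in $(x,\tilde x,v_i)$, and then mollification. This approximates $g$ in $|\cdot|_*$ by finite sums of products $\psi(v_{-i})\ell(x,\tilde x,v_i)$, where $\psi\ge0$ is smooth and $\ell$ is smooth, convex and Lipschitz. Approximating the map $(t,\omega)\mapsto\Lambda l_i$ by simple functions, we see that it is a limit in $L^2(dt\,d\mathbb Q;|\cdot|_*)$ of finite sums
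\[
\sum_a\chi_a(t,\xi)\,\psi_a(v_{-i})\,\ell_a(x,\tilde x,v_i).
\]
Here $\chi_a\ge0$ is bounded, smooth in $\xi$ and constant in $t$ on the intervals of a grid. By the moment bounds, the resulting error in the cost is small uniformly in $v$. The same applies to $\Lambda\varphi_i$. The new integrands are Lipschitz in $(x,\tilde x)$.

Next we simplify the state. Replace its coefficients by uniformly bounded adapted step processes converging in measure. Freeze the state and its mean, but not the control, at the left endpoints of a fine grid. It\^o's isometry and Gronwall's inequality show that this Euler scheme converges to $x(t)$ in $L^2$, uniformly in $t$ and $v$.

By induction over the grid, the values of the scheme and their $\mathbb P$-means are affine functions of $S(v)$ and of a vector $\E[\Gamma S(v)]$. The matrix $\Gamma$ and the coefficients of these affine functions are random, have all moments, and do not depend on $v$. Since $S(v)$ is bounded in $L^4$, we may replace them, with uniformly small error, by bounded smooth functions of the increments on a finer grid.

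Substitute the result into the costs, absorb the terminal cost into the time integral, and add $\kappa|v_i|^2$ with $\kappa$ small. Affine substitution preserves convexity.
\end{proof}

Fix an elementary game. At a profile $u$, with $s_i$ the argument corresponding to $S(u_i)$, define
\[
\lambda_i=\E\int_0^T\partial_mL_i\,dt,\qquad G_i=\int_0^T\partial_{s_i}L_i\,dt+\Gamma_i(\xi)^*\lambda_i,\qquad g_i(t)=\partial_{v_i}L_i .
\]
The derivative of $\tilde J_i$ towards a control $v$ of Player $i$ is
\begin{equation}\label{D}
D_i(u;v)=\E\Big[G_i\cdot S(v-u_i)+\int_0^Tg_i\cdot(v-u_i)\,dt\Big].
\end{equation}
Call $u$ \emph{$\eps$-stationary} if $D_i(u;v)\ge-\eps$ for every $i$ and every admissible $v$. By convexity, such a profile is an $\eps$-Nash equilibrium point of the elementary game.

\subsection{Random Walk Games}

Let $\tau$ be the mesh of a grid finer than $\pi$. Replace $y$ by a random walk whose increments $\Delta_jy$ over $[j\tau,(j+1)\tau]$ have independent symmetric coordinates $\pm\sqrt\tau$. A process is \emph{adapted} to a walk if its value on step $j$ is a function of the increments with index less than $j$. Player $i$ uses controls adapted to $(y_0,y_i)$, and \eqref{elem}--\eqref{D} keep their meaning.

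This is a finite-dimensional convex game with compact strategy sets. It therefore has a Nash equilibrium \cite{R}, which is $0$-stationary. The map $S$ is Lipschitz in $L^2$, the pair $(\xi,S)$ has bounded moments, and the gradients above are bounded and continuous. Hence there is a modulus of continuity $\varpi$, independent of $\tau$ and $v$, such that
\begin{equation}\label{mod}
|D_i(u;v)-D_i(u';v)|\le\varpi(\|u-u'\|).
\end{equation}

The next lemma says that a single controller needs only a bounded amount of private information, however irregular the environment is. A \emph{rounding map} is a finite-valued function $z\mapsto[z]$ on $\R$ with finitely many discontinuities, none of them at $0$. It acts on vectors coordinatewise.

Fix a finite set $U'$, a finite set $\mathcal B$ of matrices with $p$ rows, a torus $\mathbb T=\R^p/(a\mathbb Z)^p$ and a constant $C_0$. Let $(\eta,\zeta)$ be a walk as above, split into two groups of coordinates. Let $b_j:U'\to\mathcal B$ be random maps adapted to $\eta$. Let $\Phi:\mathbb T\to[-C_0,C_0]$ be $C_0$-Lipschitz. Consider the minimization of $\E\Phi(X(v))$ over $U'$-valued controls adapted to $(\eta,\zeta)$, where
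\begin{equation}\label{X}
X(v)=\sum_jb_j(v_j)\,(\tau,\Delta_j\eta,\Delta_j\zeta)^*.
\end{equation}

\begin{lemma}\label{memory}
For every $\eps>0$ there are a grid $I_0,\dots,I_{K-1}$, a finite set $\mathcal C'$ and a rounding map, all independent of $\tau$, $b$ and $\Phi$, with the following property. For $\tau\le T/K$ there are a $\mathcal C'$-valued process $c'$ adapted to $\eta$ and an $\eps$-optimal control $v$ such that, for $j\tau\in I_k$, the value $v_j$ is a function of $(\Delta_l\eta)_{l<j}$ and of
\begin{equation}\label{theta}
\theta_k=\Big(\Big[\sum_{l\tau\in I_{k'}}\one_{\{c'_l=c\}}\Delta_l\zeta\Big]\Big)_{k'<k,\ c\in\mathcal C'} .
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho=T/K\le1$, and let $\E_k$ denote conditioning on all increments before $I_k$. Let $Y_k(v)$ be the part of the sum \eqref{X} belonging to $I_k$. Define $V_K=\Phi$ and
\[
V_k(x)=\min_\alpha\E_kV_{k+1}\big(x+Y_k(\alpha)\big),
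\]
where $\alpha$ ranges over controls on $I_k$ adapted to $\eta$ alone. The random function $V_k$ depends only on the increments of $\eta$ before $I_k$. It is bounded by $C_0$ and is $C_0$-Lipschitz.

\emph{Step (i). $V_0(0)$ is at most the true value plus a small error.}
Put $N_k(x)=V_{k+1}(x)-\E_kV_{k+1}(x)$. The Lipschitz bound gives $|V_k-\E_kV_{k+1}|\le C\sqrt\rho$, so
\[
\E N_k(x)^2\le\E V_{k+1}(x)^2-\E V_k(x)^2+C\sqrt\rho .
\]
Summing and integrating, we get
\begin{equation}\label{var}
\sum_k\rho\,\E\int_{\mathbb T}N_k(x)^2dx\le C\sqrt\rho .
\end{equation}
Let $W_k$ be the convolution of $V_k$ with a smooth probability density supported in the ball of radius $r$. Since $Y_k(\alpha)$ does not depend on $x$,
\begin{equation}\label{sub}
W_k(x)\le\E_kW_{k+1}\big(x+Y_k(\alpha)\big)\qquad\text{for every $\alpha$ adapted to $\eta$.}
\end{equation}

Now take an arbitrary control $v$. Write $Y=Y_k(v)$ and $X_k=\sum_{k'<k}Y_{k'}(v)$. Let $v'$ be $v$ computed with the increments of $\zeta$ in $I_k$ replaced by an independent copy $\zeta'$. Put $Y'=Y_k(v')$, still driven by $(\eta,\zeta)$. Conditionally on the past and on $\zeta'$, the control $v'$ is adapted to $\eta$. Thus \eqref{sub} gives
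\[
W_k(X_k)\le\E_kW_{k+1}(X_k+Y').
\]

We compare $\E W_{k+1}(X_k+Y')$ with $\E W_{k+1}(X_k+Y)$ by Taylor expansion at $X_k$. Given the past and all of $\eta$, the controls $v$ and $v'$ have the same law, and the $\zeta$-terms of both $Y$ and $Y'$ have mean zero. So the first-order terms agree. The martingale parts of $Y$ and $Y'$ have the same covariance given the past, whence
\[
|\E_k(Y\otimes Y-Y'\otimes Y')|\le C\rho^{3/2}.
\]
Moreover $\E(|Y|^4+|Y'|^4)\le C\rho^2$ and
\[
\sup_x\big|\nabla^2W_{k+1}(x)-\E_k\nabla^2W_{k+1}(x)\big|^2\le C_r\int_{\mathbb T}N_k^2\,dx .
\]
The second-order terms and the remainders therefore differ by at most
\[
C_r\rho^{3/2}+C_r\rho\Big(\E\int_{\mathbb T}N_k^2\,dx\Big)^{1/2}.
\]
Sum over $k$, and use \eqref{var} and $|W_k-V_k|\le C_0r$. This yields
\[
V_0(0)\le\E\Phi(X(v))+2C_0r+C_r\rho^{1/4}.
\]
Choose $r$, and then $K$, so that the error is at most $\eps/2$.

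\emph{Step (ii). A control of the stated form nearly attains $V_0(0)$.}
Take a finite net $\mathcal N\subset\mathbb T$ containing $0$. For $x\in\mathcal N$, let $\alpha^x$ be the control which on each $I_k$ attains the minimum defining $V_k(x)$. Set $\mathcal C'=\mathcal B^{\mathcal N}$ and $c'_j=(b_j(\alpha^x_j))_{x\in\mathcal N}$.

Starting from $\hat X_0=0$, use $v=\alpha^{\hat X_k}$ on $I_k$. The $\zeta$-part of $Y_k(v)$ is a linear combination of the sums $\sum_{l\tau\in I_k}\one_{\{c'_l=c\}}\Delta_l\zeta$, with bounded coefficients determined by $c$ and $\hat X_k$. Round these sums in $\hat X_k+Y_k(v)$, and let $\hat X_{k+1}$ be a nearest point of $\mathcal N$. By induction, $v$ has the stated form.

Let $e_k$ be the distance between $\hat X_{k+1}$ and $\hat X_k+Y_k(v)$. Then $\E V_{k+1}(\hat X_{k+1})\le\E V_k(\hat X_k)+C_0\E e_k$, and $X(v)$ is within $\sum_ke_k$ of $\hat X_K$. Hence
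\[
\E\Phi(X(v))\le V_0(0)+2C_0\sum_k\E e_k .
\]
Each coordinate being rounded has variance at most $T$. Choosing first the net and then the rounding map, we can make the last term at most $\eps/2$, uniformly in $\tau$, $b$ and $\Phi$.
\end{proof}

We return to the game. Given a finite set $\mathcal C$ of \emph{labels} and a $\mathcal C$-valued process $(c_j)$ adapted to $y_0$, define
\begin{equation}\label{AM}
A^{\tau,c}(j\tau)=\tau\sum_{l<j}\one_{\{c_l=c\}},\qquad M^{\tau,c}(j\tau)=\sum_{l<j}\one_{\{c_l=c\}}\Delta_ly,\qquad c\in\mathcal C,
\end{equation}
with linear interpolation. A subscript on $M$ selects the corresponding block of $y$, for all labels together.

\begin{lemma}\label{labels}
For every $\eps>0$ there are a finite set $\mathcal C$, a grid and $U_i$-valued functions $\phi_i$, all independent of $\tau$, with the following properties.
\begin{itemize}
\item[(a)] $\phi_i(t,c,M_i)$ is constant in $t$ on the grid intervals. It depends on the path $M_i$ only through finitely many rounded linear combinations of its values at grid points not later than $t$.
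\item[(b)] For every small $\tau$ there is a label process adapted to $y_0$ for which the controls $\phi_i(j\tau,c_j,M^\tau_i)$ form an $\eps$-stationary profile of the random walk game.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u$ be a $0$-stationary profile. Fix $i$ and a small $\eps'>0$.

\emph{Step (i). Sampling what Player $i$ does not see.}
With $m(u)$ and $\lambda_i$ frozen, consider the pathwise cost
\[
F(v)=\int_0^TL_i\big(t,\xi,S(v,u_{-i}),m(u),v,u_{-i}\big)dt+\lambda_i\cdot\Gamma_i(\xi)S(v).
\]
On processes $e$ adapted to the whole walk, the functional $\E[G_i\cdot S(e)+\int g_i\cdot e\,dt]$ is bounded by $C\|e\|$. It thus equals $\langle\gamma,e\rangle$ for an adapted $\gamma$ with $\|\gamma\|\le C$. Let $\bar\gamma_j$ be the conditional expectation of $\gamma_j$ given Player $i$'s information at step $j$.

Take $R$ independent copies of all coordinates of $y$ other than $(y_0,y_i)$. Let $u^a_{-i}$, $F^a$ and $\gamma^a$ be computed from $(y_0,y_i)$ and the $a$-th copy. For $U_i$-valued $v$ adapted to $(y_0,y_i)$ and all the copies, put $\hat J(v)=R^{-1}\sum_a\E F^a(v)$. Apply strong convexity to each $F^a$ and average out the other copies in its linear term. This gives
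\[
\hat J(v)-\hat J(u_i)\ge\Big\langle\frac1R\sum_a\gamma^a,\,v-u_i\Big\rangle+\kappa\|v-u_i\|^2 .
\]
Given Player $i$'s information at step $j$, the $\gamma^a_j$ are independent with mean $\bar\gamma_j$. Hence $\|R^{-1}\sum_a\gamma^a-\bar\gamma\|\le CR^{-1/2}$. Also $\langle\bar\gamma,v-u_i\rangle\ge0$, by stationarity applied to the average of $v$ over the copies. Therefore
\begin{equation}\label{sample}
\kappa\|v-u_i\|^2\le\hat J(v)-\hat J(u_i)+CR^{-1/2}.
\end{equation}
Fix $R$ so that the last term is at most $\eps'$.

\emph{Step (ii). Application of Lemma \ref{memory}.}
Round $v$ and all the $u^a_{-i}$ to finite nets $U'_k\subset U_k$. If the nets are fine, $\hat J(v)$ changes by at most $\eps'$, uniformly in $v$ and $\tau$. Let $\zeta=y_i$, and let $\eta$ consist of $y_0$ and the copies.

For each $I\in\pi$ and each possible value of the rounded $(v,u^1_{-i},\dots,u^R_{-i})$, record the time and the increment of $(\eta,\zeta)$ accumulated on those steps of $I$ at which this value is used. The resulting vector has the form \eqref{X}, and its fourth moment is uniformly bounded. The rounded pathwise cost $R^{-1}\sum_aF^a$ is a function of this vector. Since $m(u)$ and $\lambda_i$ are bounded, this function is locally Lipschitz and of at most quadratic growth, uniformly in $\tau$. Cutting it off outside a large cube and extending it periodically changes the expected cost by at most $\eps'$.

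Lemma \ref{memory} now provides a control $v$ of the form described there with $\hat J(v)\le\hat J(u_i)+5\eps'$. By \eqref{sample}, $\kappa\|v-u_i\|^2\le6\eps'$. The copies are independent of the original walk, so this bound also holds for some fixed realization of the copies. Fix such a realization. Then $v$ becomes an admissible control $u'_i$, and its label process $c'_i$ becomes adapted to $y_0$.

\emph{Step (iii). A common label.}
Do this for every player. By \eqref{mod}, $u'$ is $\eps$-stationary if $\eps'$ is small. At step $j$, the control $u'_i$ is obtained by looking up the finite-valued vector \eqref{theta} in a table with entries in $U'_i$, and this table is adapted to $y_0$. Let $c_j$ consist of the labels $c'_{i,j}$ and the tables of all players. It ranges over a finite set independent of $\tau$. The sums in \eqref{theta} are sums of increments of the $M^{\tau,c}_i$. Looking up the table thus defines functions $\phi_i$ with properties (a) and (b).
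\end{proof}

\subsection{Return to Continuous Time}

Fix $\eps$ and the objects of Lemma \ref{labels}. The $A^{\tau,c}$ are $1$-Lipschitz, and $\E|M^\tau(t)-M^\tau(s)|^4\le C|t-s|^2$. Along a subsequence $\tau\to0$, the pairs $(A^\tau,M^\tau)$ therefore converge in law to a continuous process $(A,M)$, with $\sum_cA^c(t)=t$.

A \emph{labelled control} of Player $i$ is a $U_i$-valued family $v(t,c)$ which is constant in $t$ on the intervals of some grid. Its value on an interval must be a Borel function of $(A,M_0,M_i)$ stopped at the left endpoint. We define \eqref{elem} and \eqref{D} for labelled controls by putting $y=\sum_cM^c$ and by the substitutions
\[
\int e\,dt\ \longrightarrow\ \sum_c\int e(t,c)\,dA^c,\qquad\int e\otimes dy\ \longrightarrow\ \sum_c\int e(t,c)\otimes dM^c .
\]
All these integrals are finite sums.

\begin{lemma}\label{limit}
The limit has the following properties.
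\begin{itemize}
\item[(a)] In the filtration of $(A,M)$, the coordinates $M^{c,\nu}$, $c\in\mathcal C$, $1\le\nu\le d$, are orthogonal martingales with quadratic variations $A^c$.
\item[(b)] Given $(A,M_0)$, the remaining coordinates $M^{c,\nu}$ are independent centered Gaussian processes with independent increments and variances $A^c$.
\item[(c)] The profile $u_i(t,c)=\phi_i(t,c,M_i)$ satisfies $D_i(u;v)\ge-\eps$ for every $i$ and every labelled control $v$ of Player $i$.
\end{itemize}
\end{lemma}

\begin{proof}
The martingale identities in (a) hold for \eqref{AM} at the grid times and pass to the limit by the moment bounds.

The labels are functions of $y_0$. Given $y_0$, the increments of the remaining $M^{\tau,c,\nu}$, for different labels, coordinates or disjoint grid intervals, are therefore independent. Their conditional characteristic functions are
\[
\cos(z\sqrt\tau)^{\Delta A^{\tau,c}/\tau}=\exp(-z^2\Delta A^{\tau,c}/2)+o(1),
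\]
with a deterministic error bound. This proves (b).

By (b), a linear combination of values of $M_i$ has no atom except possibly at $0$. Hence $\phi_i(t,c,\cdot)$ is almost surely continuous at $M_i$. Let $v$ be a labelled control given by continuous functions of the paths. Evaluated at $(A^\tau,M^\tau)$ and at the current label, it is admissible in the random walk game for small $\tau$. The derivative \eqref{D} in that game is given by the same finite sums as in the limit. The continuous mapping theorem, uniform integrability and Lemma \ref{labels}(b) give $D_i(u;v)\ge-\eps$. A general labelled control is a limit in probability of continuous ones, because $U_i$ is closed and convex. This proves (c).
\end{proof}

The limit game has more noises than the original one, and its common information need not be Brownian. The next lemma removes both features.

\begin{lemma}\label{real}
The elementary game driven by Brownian motion has a $2\eps$-stationary profile in $\mathscr U$.
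\end{lemma}

\begin{proof}
Controls and costs are functionals of the driving Brownian motion. So we may construct it on any probability space.

\emph{Step (i). One Brownian motion for each label.}
Let $q^c$ be a density of $A^c$ that is predictable for the filtration of $A$. Take independent $d$-dimensional Brownian motions $\tilde B^c$, independent of $(A,M)$. Let $(\mathscr K_t)$ be the completed filtration of $(A,M,\tilde B)$, and put
\[
B^c=\int\one_{\{q^c>0\}}(q^c)^{-1/2}dM^c+\int\one_{\{q^c=0\}}d\tilde B^c .
\]
By Lemma \ref{limit}(a) and L\'evy's theorem, $B=(B^c)_c$ is a standard $\mathscr K$-Brownian motion, and $M^c=\int\sqrt{q^c}\,dB^c$.

Let $Z(t)$ be the path $(A,M_0,\tilde B_0)$ stopped at $t$. It determines $B_0$ up to time $t$. By Lemma \ref{limit}(b), the other coordinates of $B$ are independent of $Z(T)$. Lemma \ref{limit}(c) remains true for labelled controls that also depend on $\tilde B$, since $\tilde B$ can be averaged out in \eqref{D}.

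\emph{Step (ii). Construction of the driving noise.}
Take a fine grid $t_k=k\delta$ with $\delta<1$, and call its intervals cells. Choose $Z(t_k)$-measurable weights $q^c_k>0$ with $\sum_cq^c_k=1-\delta$, whose step processes converge to $q^c$ in $L^1$ as $\delta\to0$. A small modification of the average of $q^c$ over the preceding cell will do.

Let $\beta_k$ be the path of increments of $B_0$ over $[t_k,t_{k+1}]$. Take independent uniform variables $\vartheta_k$ and further Brownian paths, all independent of $\mathscr K_T$. We call them the auxiliary variables. There is a uniform variable $\upsilon_{k+1}$, a function of $(Z(t_{k+1}),\vartheta_{k+1})$, which is independent of $(Z(t_k),\beta_k)$ and satisfies
\begin{equation}\label{decode}
Z(t_{k+1})\ \text{is almost surely a function of}\ \big(Z(t_k),\beta_k,\upsilon_{k+1}\big).
\end{equation}
Indeed, code $Z(t_{k+1})$ by a real variable $z$ through a Borel isomorphism. If $H$ is the conditional distribution function of $z$ given $(Z(t_k),\beta_k)$, take $\upsilon_{k+1}=H(z-)+\vartheta_{k+1}(H(z)-H(z-))$. Put $\upsilon_0=\vartheta_0$. Each term of the sequence $\upsilon_0,\beta_0,\upsilon_1,\beta_1,\dots$ is independent of the preceding ones, and the whole sequence is independent of the other coordinates of $B$.

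Split cell $k$ into an \emph{opening interval} of length $\delta^2$, followed in a fixed order by intervals $I^c_k$ of lengths $q^c_k\delta$. Define a continuous process $y^\delta$ by concatenating the following pieces.
\begin{itemize}
\item On the opening interval, $y^\delta_0$ follows the Brownian path obtained from $\upsilon_k$ by a measure isomorphism. The other coordinates follow auxiliary Brownian paths. (If $y_0$ has dimension zero, then $Z$ is deterministic and nothing has to be encoded.)
\item On $I^c_k=[s,s+q^c_k\delta]$, put
\[
y^\delta(s+q^c_kr)-y^\delta(s)=\sqrt{q^c_k}\,\big(B^c(t_k+r)-B^c(t_k)\big),\qquad0\le r\le\delta .
\]
\end{itemize}
By \eqref{decode} and induction, $y^\delta_0$ up to time $t_k+\delta^2$ determines $Z(t_k)$, and hence the intervals $I^c_k$. So, given the earlier pieces, each piece is a Brownian path of known length. Thus $y^\delta$ is a standard Brownian motion.

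Since $q^c_k>0$, at time $t_k+\delta^2$ an observer of $(y^\delta_0,y^\delta_i)$ also knows $B_i$ up to $t_k$, and hence $M_i$ up to $t_k$. Let $u^\delta_i=u_i(t_k,c)$ on $I^c_k$, and let $u^\delta_i$ be a fixed point of $U_i$ on the opening intervals. Then $u^\delta$ is admissible in the game driven by $y^\delta$.

Write $\Delta_kB=B(t_{k+1})-B(t_k)$. At every fixed dyadic time $t$, as $\delta\to0$,
\[
\sum_{t_k<t}q^c_k\delta\to A^c(t),\qquad\sum_{t_k<t}\sqrt{q^c_k}\,\Delta_kB^c\to M^c(t)\qquad\text{in }L^2 .
\]
The opening intervals have total length $T\delta$. By It\^o's isometry, they contribute $O(\sqrt\delta)$ in $L^2$ to $\xi$ and to $S(v)$, for every admissible $v$. Consequently $\xi$, $S$, $m$, $G_i$ and the values of $g_i$ for each label, computed at $u^\delta$, converge in $L^2$ to their counterparts at $u$.

\emph{Step (iii). Deviations.}
Let $v$ be any control of Player $i$ adapted to $(y^\delta_0,y^\delta_i)$. On cell $k$ define
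\[
\bar v_k(c)=\E\Big[\frac1{q^c_k\delta}\int_{I^c_k}v\,dt\ \Big|\ \mathscr K_{t_k}\Big]\in U_i .
\]
The average inside is a function of $Z(t_k)$, of $B_i$ up to $t_k$, of the auxiliary variables, and of the increments of $B$ in the cell. The last two are jointly independent of $\mathscr K_{t_k}$. So $\bar v$ is a labelled control of Player $i$, in the extended sense of Step (i), and $D_i(u;\bar v)\ge-\eps$. It remains to prove that
\begin{equation}\label{goal}
\sup_v|D_i(u^\delta;v)-D_i(u;\bar v)|\to0\qquad\text{as }\delta\to0 .
\end{equation}

By Step (ii) and the convergence of the weights, the difference in \eqref{goal} is, up to an error tending to zero uniformly in $v$, a fixed finite sum of terms $\E[GR]$. Here $G\in L^2(\mathscr K_T)$ depends on neither $\delta$ nor $v$, and $R=\sum_kR_k$ is a sum over the cells of a fixed grid interval. For a fixed label $c$ and index $\nu$, the variable $R_k$ is a fixed coordinate of one of
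\[
\int_{I^c_k}v\,dt-\bar v_k(c)\,q^c_k\delta,\qquad\int_{I^c_k}v\,dy^{\delta,\nu}-\bar v_k(c)\sqrt{q^c_k}\,\Delta_kB^{c,\nu}.
\]
We may replace $R_k$ by $\bar R_k=\E[R_k|\mathscr K_T]$, which averages out the auxiliary variables. Then $\bar R_k$ is measurable with respect to $\mathscr K_{t_k}$ and the increments of $B$ in cell $k$.

In the first case, the $\bar R_k$ are martingale differences bounded by $C\delta$. Their sum is $O(\sqrt\delta)$ in $L^2$.

In the second case, condition on $\mathscr K_{t_k}$ and the auxiliary variables. This fixes $y^\delta$ up to $t_k+\delta^2$, and on the rest of the cell $y^\delta$ is a Brownian motion. Its increment over $I^{c'}_k$ is $(q^{c'}_k)^{1/2}\Delta_kB^{c'}$. It\^o's isometry and the definition of $\bar v$ therefore give
\begin{equation}\label{orth}
\E[\bar R_k|\mathscr K_{t_k}]=0,\qquad\E[\bar R_k\,\Delta_kB|\mathscr K_{t_k}]=0,\qquad\E\bar R_k^2\le C\delta .
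\end{equation}
Apply It\^o's representation theorem in each cell, conditionally on $\mathscr K_{t_k}$. It shows that $\bar R=\sum_k\bar R_k$ is a stochastic integral with respect to $B$. By \eqref{orth}, $\bar R$ is bounded in $L^2$ and is orthogonal to $\int z'\cdot dB$ for every square integrable $\mathscr K$-adapted step process $z'$ on the $\delta$-grid.

Let $\int z\cdot dB$ be the orthogonal projection of $G$ onto the space of square integrable stochastic integrals with respect to $B$. Then
\[
|\E[G\bar R]|\le C\inf_{z'}\|z-z'\| .
\]
The right side does not depend on $v$, and it tends to zero because step processes are dense. This proves \eqref{goal}. Hence $u^\delta$ is $2\eps$-stationary for small $\delta$.
\end{proof}

\subsection{Existence Theorem}

From now on $\E$ again refers to $\mathbb P$.

\begin{theorem}[Existence Theorem]\label{main}
Let the control domains be compact and convex, and let (A1)--(A3) hold. Then, for every $\eps>0$, Problem (MF) has an open-loop $\eps$-Nash equilibrium point $u\in\mathscr U$.
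\end{theorem}

\begin{proof}
By Lemma \ref{red}, choose an elementary game whose costs are within $\eps/4$ of the $J_i$. By Lemmas \ref{labels}--\ref{real}, it has an $\eps/2$-stationary profile $u\in\mathscr U$. By convexity, $\tilde J_i(u)\le\tilde J_i(v_i,u_{-i})+\eps/2$ for all $v_i\in\mathscr U_i$. This gives \eqref{nash}.
\end{proof}

The equilibrium is pure and lives on the given probability space. No randomization device has been added to the game.

\begin{corollary}\label{dense}
Suppose also that $l_i$ and $\varphi_i$ are differentiable in $(x,\tilde x,v)$, with derivatives that are Lipschitz and of linear growth, uniformly in $(t,\omega)$. For every $\eps>0$ there are $\mathscr G^i$-progressively measurable processes $e_i$ with $\|e_i\|\le\eps$ such that the game with running costs $l_i+e_i(t)\cdot v_i$ has an exact Nash equilibrium point.
\end{corollary}

\begin{proof}
Let $\nabla_iJ_i(u)$ be the gradient of $J_i$ in the space of square integrable $\mathscr G^i$-progressively measurable processes. By (A1) it is Lipschitz in $u$, say with constant $L>0$. Take an $\eps'$-Nash equilibrium point $u$, and let $u'_i$ be the projection of $u_i-L^{-1}\nabla_iJ_i(u)$ onto $\mathscr U_i$. Then
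\[
J_i(u'_i,u_{-i})\le J_i(u)-\tfrac L2\|u'_i-u_i\|^2,
\]
so $\|u'_i-u_i\|^2\le2\eps'/L$. Put
\[
e_i=\nabla_iJ_i(u)-\nabla_iJ_i(u')+L(u'_i-u_i).
\]
Then $\|e_i\|\le C\sqrt{\eps'}$. The projection inequality reads $\langle\nabla_iJ_i(u')+e_i,\,v_i-u'_i\rangle\ge0$ for all $v_i\in\mathscr U_i$. By convexity, $u'$ is a Nash equilibrium point of the perturbed game.
\end{proof}

\begin{remark}
Theorem \ref{main} is false for arbitrary sub-filtrations. Simon and Tomkowicz \cite{ST} constructed a three-player Bayesian game on a Cantor set, with two actions per player and bounded payoffs, which has no measurable ex ante $1/1000$-equilibrium. Take $T=2$, generate its state from $w(1)$, and let each player learn only his type, at time $1$. Let $U_i=[0,1]$, and let $l_i$ vanish before time $1$ and equal minus the mixed extension of the payoff afterwards. With $f=\sigma=\varphi_i=0$, (A1) and (A2) hold. At almost every $t\in[1,2]$, the three players' gains from switching to best responses add up to at least $1/1000$. Hence \eqref{nash} has no solution for $\eps<1/3000$.
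\end{remark}

\section{LQ Example}

We now show that Theorem \ref{main} fails for $\eps=0$, and that no choice of information repairs this. In this section $T=1$, the filtered probability space is arbitrary, $w$ is a scalar Brownian motion on it, and $\mathscr G^1,\mathscr G^2$ are arbitrary sub-filtrations. In particular, the players may be given public or private randomization devices. Let $\mathrm d_k(t)$ be the $k$-th binary digit of $t$, and put $\chi(t)=\sum_{k\ge1}k^{-2}\mathrm d_k(t)$.

\begin{example}\label{ex}
Player 1 chooses $v(t)\in[-1,1]$, and Player 2 chooses $(a(t),b(t))\in[-1,1]\times[0,1]$. The state starts at $0\in\R^6$ and follows
\[
\begin{aligned}
dx_1&=v\,dt,&dx_2&=\chi(t)x_1\,dt,&dx_3&=(1+a-2b)\,dt,\\
dx_4&=(v-2a)\,dw,\qquad&dx_5&=(a-2v)\,dw,\qquad&dx_6&=(b-2v)\,dw .
\end{aligned}
\]
The costs are
\begin{align*}
J_1&=\E\Big[\int_0^1(v^2+x_1^2)\,dt+x_4(1)^2+\big(\E x_2(1)-\E x_3(1)\big)^2\Big],\\
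J_2&=\E\Big[\int_0^1(a^2+b^2)\,dt+x_5(1)^2+x_6(1)^2\Big].
\end{align*}
This game has bounded deterministic coefficients and satisfies (A1) and (A2). It has no open-loop Nash equilibrium point, for any $\mathscr G^1$ and $\mathscr G^2$.
\end{example}

\begin{proof}
Suppose that $(u,(a,b))$ is an equilibrium point.

\emph{Part 1. The equilibrium is deterministic.}
Let $P$ be conditional expectation on $[0,1]\times\Omega$ with respect to the $\mathscr G^2$-progressive $\sigma$-field. By It\^o's isometry,
\[
J_2=2\|a-u\|^2+2\|b-u\|^2+4\|u\|^2 .
\]
Hence $a=Pu$ and $b=\max(a,0)$, so that
\begin{equation}\label{r}
r:=\E x_3(1)=1-\E\int_0^1|a|\,dt .
\end{equation}
Write $x^v_1(t)=\int_0^tv\,ds$. Player 1 minimizes
\[
2\|v-a\|^2+2\|a\|^2+\|x^v_1\|^2+\big(\langle\chi,x^v_1\rangle-r\big)^2 .
\]
Since $a=Pu$ and $P$ is an orthogonal projection, the derivative of this expression at $u$ equals that of the convex functional
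\[
\Psi(v)=2\|v-Pv\|^2+\|x^v_1\|^2+\big(\langle\chi,x^v_1\rangle-r\big)^2 .
\]
So $u$ minimizes $\Psi$ on $\mathscr U_1$. Replacing $u(t)$ by $\E u(t)$ makes the first term zero and leaves the third unchanged. It strictly decreases the second unless $x^u_1$ is deterministic. Therefore $u$ is deterministic and $a=u$.

\emph{Part 2. The function $\chi$ is not Lipschitz on any set $E$ of positive measure.}
Remove the dyadic rationals from $E$. Changing the $k$-th digit preserves Lebesgue measure, moves $t$ by $2^{-k}$, and changes $\chi(t)$ by $k^{-2}$. Approximating $E$ by a finite union of dyadic intervals shows that $E$ meets its image under this map for all large $k$. Since $2^kk^{-2}\to\infty$, the claim follows.

\emph{Part 3. Contradiction.}
Put $x_1=x^u_1$, $s=r-\langle\chi,x_1\rangle$ and $p(t)=\int_t^1(x_1-s\chi)\,dt'$. The first-order condition for $\Psi$ is
\begin{equation}\label{foc}
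\int_0^1p\,(v-u)\,dt\ge0\qquad\text{for all deterministic $v$ with $|v|\le1$.}
\end{equation}
Taking $v=0$ gives
\begin{equation}\label{en}
\|x_1\|^2\le s\langle\chi,x_1\rangle=s(r-s).
\end{equation}
If $s=0$, then $u=0$ by \eqref{en}. Then \eqref{r} gives $r=1$, and so $s=1$, which is absurd.

Thus $s\ne0$. Almost everywhere on $\{p=0\}$ we have $p'=0$, that is, $\chi=x_1/s$. Since $x_1$ is Lipschitz, Part 2 shows that $\{p=0\}$ is a null set. By \eqref{foc}, $|u|=1$ almost everywhere, so $r=0$ by \eqref{r}. Now \eqref{en} gives $\|x_1\|^2\le-s^2<0$, a contradiction.
\end{proof}

\section{Concluding Remarks}

We have studied existence for partial information games of mean-field SDEs with affine dynamics, convex costs, compact convex control domains and controlled diffusion. The findings are:
\begin{itemize}
\item With common and private exogenous signals as in (A3), pure open-loop $\eps$-equilibria exist for any number of players and any finite horizon.
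\item If in addition the costs have Lipschitz derivatives, an arbitrarily small linear perturbation produces an exact equilibrium.
\item No information structure guarantees exact equilibria in this class. A single LQ game is a counterexample for all of them.
\end{itemize}
The proof gives no rate of approximation. Lemmas \ref{memory} and \ref{labels} use the fact that no opponent sees any part of a player's private noise. We have not treated partially correlated observation noises, signals influenced by the controls, nonlinear dynamics or nonconvex costs.

\end{document}
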